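# On Learning Conjunctions from Maliciously Corrupted Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much malicious noise can be tolerated in learning monomials under product distributions, when the learner sees only averages, taken in polynomially many batches, and the noise may change between batches. With $Q\le n^2$ averages per batch, the optimal noise rate is $\epsilon Q^{1/4}/\sqrt n$, up to logarithmic factors. Mansour and Parnas use $O(n)$ averages, so in this model their factor $n^{-2/3}$ can be improved to $n^{-1/4}$ and no further. For ordinary statistical queries we also find the optimal tolerance for each number of rounds. The exponents of $1/n$ are $1,2/3,4/7,\dots$, and with polynomially many rounds their limit $1/2$ is attained under every distribution.

## 1 Introduction

In the malicious noise model [Val85, KL88], each example is replaced, with probability $\eta$, by an example chosen by an adversary. The adversary knows the target, the distribution and the current state of the learner. The basic question is how large $\eta$ may be if the learner is to reach error $\epsilon$.

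For monomials over $n$ variables, Valiant [Val85] tolerated a rate of order $\epsilon/n$. Kearns and Li [KL88] gained a logarithmic factor, and showed that no rate beyond the order of $\epsilon$ is possible. Decatur [D93] observed that an algorithm using statistical queries [K93] tolerates a rate proportional to the tolerance of its queries. Mansour and Parnas [MP96] reached the rate $\epsilon^{5/3}/n^{2/3}$ under product distributions. Their algorithm for monotone monomials computes two batches of $O(n)$ averages. It exploits the fact that averages over the same examples share their noise: an example with few zeros can disturb only few of them.

Later algorithms do better by using more of the sample. Awasthi, Blum and Sheffet [ABS10] agnostically learn disjunctions, under any distribution, within a factor of about $n^{1/3}$. Spectral methods [DKK+16, LRV16] give guarantees with little or no dependence on $n$, in particular for estimating product distributions [DKK+16]. They examine an $n\times n$ covariance matrix. If the noise distribution is fixed in advance, nearly linear memory suffices for robust mean estimation [DKPP22]. If all queries are answered from one stored sample, an adaptive adversary is no stronger than a fixed one [BLMT22]. These results do not say how many averages must be computed together when the adversary can react to the learner.

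We answer this question for monomials. The *width* of an algorithm is the number of averages it computes on one batch of examples. The averaged functions are arbitrary and may be chosen adaptively. In the following results the number of batches is polynomial, $\epsilon$ is at most a small constant, and $\tilde\Theta$ hides powers of $\log(n/\epsilon)$.

1. Under product distributions, the optimal noise rate at width $Q\le n^2$ is
$$\tilde\Theta\big(\epsilon\,Q^{1/4}/\sqrt n\big).$$
At the width of [MP96] this is $\tilde\Theta(\epsilon/n^{1/4})$. A rate independent of $n$ requires nearly quadratic width.

2. Width one is the statistical query model. With $r$ rounds of queries, the optimal tolerance under product distributions is
$$\tilde\Theta\big(\min\{(\epsilon/n)^{a_r},\ \epsilon/\sqrt n\}\big),\qquad a_r=\frac{2^{r-1}}{2^r-1}.$$
Thus, at width one, the exponent of [Val85] is optimal for one round, and the exponent of [MP96] is attainable and optimal for two.

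3. With no limit on rounds, the optimal tolerance is $\tilde\Theta(\epsilon/\sqrt n)$ even for arbitrary distributions. The classical algorithm [K93] uses tolerance of order $\epsilon/n$.

All our algorithms run in polynomial time. The lower bounds are unconditional and allow any hypothesis and unlimited computation. They do not apply to learners that store examples, or to a noise distribution that is fixed for the whole run, as in the formal model of [MP96]. With fixed noise, width is no restriction, since a batch can be asked one function at a time.

The main difficulty in the first lower bound is that the relevant variables form a small fraction of all variables. Moment inequalities for such a sparse random set lose polynomial factors. We pair each relevant variable with an irrelevant one, which turns the choice of the target into unbiased signs. This shows that a nonnegative combination of the learner's functions depends almost linearly, on average, on the number of violated literals. Being nonnegative, it cannot decrease quickly, so it cannot single out the positive examples. Averaging by the size of an intersection is an idea we take from Razborov's work on disjointness [Raz03].

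Section 2 defines the model. Section 3 describes the adversary, and Section 4 proves the lower bound. Section 5 gives the matching algorithm. Section 6 treats rounds and arbitrary distributions.

## 2 The Learning Model

Let $\Omega=\{0,1\}^n\times\{0,1\}$ be the set of labeled examples. A monomial $c$ and a distribution $D$ on $\{0,1\}^n$, both unknown, define the distribution $P$ of $\langle x,c(x)\rangle$. The error of a hypothesis $h$ is $\Pr_D[h(x)\ne c(x)]$. Following [MP96], write $Y_i(x)=1-x_i$ and $Z_S(x)=\sum_{i\in S}Y_i(x)$.

**Definition 2.1** *A batch of width $Q$ is a list of functions $\phi_1,\dots,\phi_Q:\Omega\to\mathbb R$. After seeing it, the adversary chooses a distribution $D_N$ on $\Omega$, and the learner receives*
$$(1-\eta)\mathbf E_P\phi_j+\eta\,\mathbf E_{D_N}\phi_j,\qquad j=1,\dots,Q.$$
*An algorithm of width $Q$ is a randomized algorithm that accesses the examples only through such batches. It tolerates the rate $\eta$ on a class of distributions if, for every monomial, every $D$ in the class and every adversary, its hypothesis has error at most $\epsilon$ with probability at least $2/3$.*

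Our algorithms use polynomially bounded functions and need the answers only to inverse polynomial accuracy. They can therefore be run on examples. Each batch is averaged over a fresh sample, whose corrupted examples define $D_N$.

A *statistical query* of tolerance $\tau$ returns $\mathbf E_P\phi$ within $\tau$, for a function $\phi:\Omega\to[0,1]$. A batch of width one answers it with $\tau=\eta$. Conversely, suppose $\phi$ has minimum $0$ and maximum $1$, and $v$ is an answer of tolerance $\eta/2$. Then $(1-\eta)v+\eta/2$ is a legal answer to the batch. So the two models agree up to a factor of two.

Throughout, $\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. In the lower bounds, $R$ bounds the number of batches and $L=\log_2(nR/\epsilon)$. In the algorithms, $L=C_0\log(n/\epsilon)$ for a large constant $C_0$. In both cases $L$ is larger than the absolute constants hidden in our estimates.

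We use two known results.

**Lemma 2.1 (Kiefer and Wolfowitz [KW60])** *For every $d$-dimensional space $V$ of real functions on a finite set, there is a distribution $W$ such that $\max\phi^2\le d\,\mathbf E_W\phi^2$ for all $\phi\in V$.*

In particular, every nonnegative $\phi\in V$ satisfies
$$\max\phi\le d\,\mathbf E_W\phi.\tag{1}$$

**Lemma 2.2 (Hypercontractivity [O14, Chapters 9 and 10])** *Let $F$ be a sum of functions, each depending on at most $k$ of a family of independent random variables, and let $p>2$. If the variables are uniform signs, then $\|F\|_p\le p^{k/2}\|F\|_2$. If each of their values has probability at least $\gamma$, then $\|F\|_p\le(p/\gamma)^{k/2}\|F\|_2$.*

## 3 An Adversary for the Product Distribution

Let $1\le Q\le n^2$ and $\eta\ge L^6\epsilon Q^{1/4}/\sqrt n$. Set
$$s=\lceil L^2Q^{1/4}\sqrt n\,\rceil,\qquad \rho=s/n,$$
so that $\eta\ge L^4\epsilon\rho/2$. We assume $\rho\le L^{-3}$. The other case is easy, and is handled in Theorem 4.1.

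The target is $c_S=\bigwedge_{i\in S}z_i$, where $S$ is a uniformly random set of $s$ indices.

Define $q$ by $(1-q)^s=4\epsilon$. Let $D_0$ be the product distribution in which each variable is zero with probability $q$. The distribution of the examples is
$$D_S(x)=\frac{D_0(x)\,\vartheta^{Z_S(x)}}{N},\qquad \vartheta=1-16\epsilon,\qquad N=(1-16\epsilon q)^s.$$
This is again a product distribution. The relevant variables are made slightly less likely to be zero, to offset the fact that every negative example has a relevant zero. Since $qs\le\ln\frac1{4\epsilon}$,
$$N\ge1-16\epsilon\ln\tfrac1{4\epsilon}\ge\tfrac12.\tag{2}$$
Let $P_S$ be the resulting distribution on $\Omega$, and let $\bar P$ be the average of $P_S$ over all $S$.

Given a batch, let $V$ be the span of its functions and the constant $1$. Its dimension is $d\le2Q$. Let $V^+$ be the set of nonnegative functions in $V$, and take $W$ from Lemma 2.1. Write $D_0^b$ for $D_0$ with the label $b$ attached, and define
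$$U=\tfrac16\big(D_0^0+D_0^1+4W\big),\qquad P^*=(1-\eta)\bar P+\eta U.$$

The adversary answers the batch with the expectations under $P^*$. These answers do not depend on $S$. We must show that they are legal for almost every $S$.

## 4 Proof of the Lower Bound

Fix a batch, and let $p=10L$. The first lemma turns a moment bound for each single function into a bound for all nonnegative functions at once.

**Lemma 4.1** *Let $\nu$ be a distribution on $\Omega$. Let $T$ be a random linear functional on $V$, with $\|T(\phi)\|_p\le\alpha(\mathbf E_\nu\phi^2)^{1/2}$ for each $\phi\in V$. There is a random variable $\Xi\ge0$, with $\mathbf E\,\Xi\le2d\,2^{-p}$, such that for all $\phi\in V^+$,*
$$|T(\phi)|\le2\alpha\sqrt d\,\big(\mathbf E_\nu\phi+(1+\Xi)\mathbf E_W\phi\big).$$

**Proof:** Use the inner product $\langle f,g\rangle=\mathbf E_\nu[fg]+\mathbf E_W[fg]$ on $V$. Let $\psi\in V$ represent $T$, and let $K_\omega\in V$ represent evaluation at $\omega\in\Omega$. Lemma 2.1 gives $\|K_\omega\|\le\sqrt d$. Since $\psi(\omega)=T(K_\omega)$, we have $\|\psi(\omega)\|_p\le\alpha\sqrt d$.

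Put $A=2\alpha\sqrt d$. For every $\omega$,
$$\mathbf E\,(|\psi(\omega)|-A)_+\le A^{1-p}\,\mathbf E|\psi(\omega)|^p\le A2^{-p}.$$
For $\phi\in V^+$,
$$|T(\phi)|=|\langle\psi,\phi\rangle|\le A(\mathbf E_\nu+\mathbf E_W)\phi+\max\phi\cdot(\mathbf E_\nu+\mathbf E_W)(|\psi|-A)_+.$$
Apply (1), and take $\Xi=\frac dA(\mathbf E_\nu+\mathbf E_W)(|\psi|-A)_+$. □

We now sort the examples by their number of zeros, $t$. Call $t$ *typical* if $|t-nq|\le1/(2\rho)$. Given $t$, let $K=Z_S(x)$ for a uniformly random $x$ with $t$ zeros. The law of $K$ does not depend on $S$, and its mean is $\lambda=\rho t$.

Write $\Lambda=\ln\frac1{4\epsilon}$. Since $\Lambda-\Lambda^2/(2s)\le qs\le\Lambda$, a typical $t$ has $|\lambda-\Lambda|\le\ln2$. Hence
$$1\le\lambda\le L,\qquad L^3\le\frac1\rho\le t\le\frac L\rho\le\frac s2,\qquad\Pr[K=0]\le e^{-\lambda}\le8\epsilon.\tag{3}$$

Let $k_1=\lceil12L\rceil$ and $\xi=2^{-12L}\le(\epsilon/n)^{12}$. For typical $t$ we have $\Pr[K>k_1]\le(e\lambda/k_1)^{k_1}\le\xi$. By the Chernoff bound, $t$ is atypical under $D_0$ with probability at most $2e^{-1/(12\rho L)}\le\xi$.

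Fix a typical $t$ and a label $b$. For $\phi\in V^+$, let $g(k)$ be the average of $\phi(x,b)$ over all $x$ having $t$ zeros, exactly $k$ of them in $S$. Define
$$y(k)=g(k)+2\mathbf E_W\phi,\qquad G_k(m)=\mathbf E\,y(k+B_m),$$
where $B_m$ is the number of heads in $m$ fair coin tosses. Finally, let $\kappa=8p\sqrt d/s$. Since $s^2\ge L^4n\sqrt Q$,
$$\kappa=O(\rho/L^3).\tag{4}$$

The next lemma is the pairing argument.

**Lemma 4.2** *With probability at least $1-1/(10R)$ over $S$, the following holds for all typical $t$, both labels, all $\phi\in V^+$, and all $k\ge0$ and $m\ge2$ with $k+m\le t$:*
$$|G_k(m)-2G_k(m-1)+G_k(m-2)|\le\frac{\kappa}{m-1}\,G_k(m).\tag{5}$$

**Proof:** Fix $t,b,k,m$. We generate $S$ in two steps. First choose a uniformly random *frame*, consisting of a set $J$ of $k$ indices and $s-k$ ordered pairs $(i_j,i'_j)$, all disjoint. Then choose uniform signs $\sigma_j$. The set $S$ consists of $J$, the indices $i_j$ with $\sigma_j=1$, and the indices $i'_j$ with $\sigma_j=-1$.

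The frame alone defines a distribution $\nu$ on examples with label $b$. The zeros of an example are:

- the indices in $J$;
- one random member of each of $m$ distinct random pairs;
- $t-k-m$ distinct random indices outside the frame.

Let $\zeta_j=Y_{i_j}-Y_{i'_j}$, and define
$$T(\phi)=\sum_{j<l}\sigma_j\sigma_l\,\mathbf E_\nu[\phi\,\zeta_j\zeta_l].$$
The functions $\zeta_j\zeta_l$ are orthogonal under $\nu$. Their squared norm is
$$\frac{m(m-1)}{(s-k)(s-k-1)}\le\Big(\frac{2m}{s}\Big)^2.$$
By Bessel's inequality and Lemma 2.2, the hypothesis of Lemma 4.1 holds for each frame, with $\alpha=2pm/s$. Therefore, for all $\phi\in V^+$,
$$|T(\phi)|\le\frac{\kappa m}2\big(\mathbf E_\nu\phi+(1+\Xi)\mathbf E_W\phi\big).\tag{6}$$

Now condition on $S$, and average over the frame and the signs. For $x$ drawn from $\nu$, the $m$ nonzero values of $\sigma_j\zeta_j(x)$ are independent uniform signs $e_1,\dots,e_m$. The number of positive ones is $Z_S(x)-k$, so $\sum_{j<l}e_je_l$ is a function of $Z_S(x)$. The averaged law of $x$ is invariant under permutations that preserve $S$. Hence, given $Z_S(x)$, the vector $x$ is uniform among those with $t$ zeros and that value of $Z_S$.

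Let $B_m$ count the positive signs. We obtain $\mathbf E[\mathbf E_\nu\phi\mid S]=\mathbf E\,g(k+B_m)$, and
$$\begin{aligned}\mathbf E[T(\phi)\mid S]&=\binom m2\mathbf E[e_1e_2\,g(k+B_m)]\\&=\binom m2\cdot\frac14\,\mathbf E\big[g(k+B_{m-2}+2)-2g(k+B_{m-2}+1)+g(k+B_{m-2})\big]\\&=\binom m2\big(G_k(m)-2G_k(m-1)+G_k(m-2)\big).\end{aligned}$$
So the average of (6) gives (5) whenever $\mathbf E[\Xi\mid S]\le1$. By Markov's inequality this condition fails with probability at most $2d\,2^{-p}$. There are at most $2n^3$ choices of $t,b,k,m$, and $4dn^32^{-p}\le1/(10R)$. □

Call $S$ *good* for the batch if it satisfies Lemma 4.2. Let $\bar y=\mathbf E\,y(K)$, which does not depend on $S$. The following lemma shows that $y$ is almost linear, and that its slope is almost nonnegative.

**Lemma 4.3** *Let $S$ be good, and let $M=\max_{k\le k_1}y(k)$. Then $M\le2k_1\bar y$, and*
$$y(k)=\bar y+a(k-\lambda)+e(k),$$
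*where $a\ge-6\rho M$, where $|e(k)|\le3\rho M$ for $k\le k_1$, and where $\mathbf E\big[|e(K)|\,1_{K>k_1}\big]\le\epsilon\rho M$.*

**Proof:** Let $a=y(1)-y(0)$, and let $\delta_m=G_0(m)-G_0(m-1)$, so that $a=2\delta_1$.

Suppose that $\delta_1<-3y(0)/t$. We show by induction that $\delta_m<-y(0)/t$ for all $m\le t$. If the differences before $\delta_m$ are negative, (5) gives $(1-\kappa)G_0(m)\le G_0(m-1)\le y(0)$, so $G_0(m)\le2y(0)$. Summing (5) then gives
$$\delta_m\le\delta_1+2\kappa(1+\ln t)\,y(0)<-y(0)/t,$$
because $\kappa t(1+\ln t)\le1$ by (3) and (4). This completes the induction, and implies $G_0(t)<0$, which is impossible. Hence $a\ge-6y(0)/t\ge-6\rho M$.

For $m=2$, inequality (5) gives $|y(k+2)-2y(k+1)+y(k)|\le4\kappa M$ whenever $k+2\le k_1$. Thus the line $\ell(k)=y(0)+ak$ satisfies
$$|y(k)-\ell(k)|\le2\kappa k_1^2M\le\rho M\qquad(k\le k_1).$$
For every $k$ we have $|y(k)|+|\ell(k)|=O(n^2M)$, by (1) and $M\ge2\mathbf E_W\phi$. Since $\Pr[K>k_1]\le\xi$, it follows that $|\bar y-\ell(\lambda)|\le2\rho M$. Both bounds on $e(k)=y(k)-\ell(k)+\ell(\lambda)-\bar y$ follow.

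Finally, one of $\ell(0)$ and $\ell(k_1)$ is at least $M-\rho M$, and the other is at least $-\rho M$. The value $\ell(\lambda)$ is a convex combination of the two, with both weights at least $1/k_1$. Hence $\bar y\ge M/k_1-3\rho M\ge M/(2k_1)$. □

The negative examples have density $(1-f(Z_S(x)))/N$ with respect to $D_0$, where
$$f(k)=1-\vartheta^k+1_{k=0}\in[0,1].$$
The next lemma explains the choice of $\vartheta$.

**Lemma 4.4** *For typical $t$, we have $\mathbf Ef(K)\le24\epsilon L$ and $0\le\mathbf E[f(K)(K-\lambda)]\le16\epsilon L$.*

**Proof:** The first bound follows from $f(k)\le16\epsilon k+1_{k=0}$ and (3).

For the second, fix $i\in S$, and let $K^+$ have the law of $K$ given $x_i=0$. Then
$$\mathbf E[f(K)(K-\lambda)]=\lambda\,\mathbf E[f(K^+)-f(K)].$$
Couple $K$ and $K^+$ by moving a random zero of $x$ to position $i$, unless $x_i=0$ already. Then $K^+-K\in\{0,1\}$, and $\Pr[K^+=K]\le t/n+\rho\le1/4$. Also $f(k+1)-f(k)=16\epsilon\vartheta^k-1_{k=0}$, and $\mathbf E\vartheta^K\ge1-16\epsilon(\Lambda+1)\ge3/4$. Therefore
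$$16\epsilon\ge\mathbf E[f(K^+)-f(K)]\ge16\epsilon\big(\tfrac34-\tfrac14\big)-8\epsilon=0.\qquad□$$

We can now show that the adversary's answers are legal.

**Lemma 4.5** *If $S$ is good, there is a distribution $D_N$ such that $(1-\eta)P_S+\eta D_N$ and $P^*$ give the same expectation to every function in $V$.*

**Proof:** Let $\phi\in V^+$, and use subscripts to indicate the label. Write $D_0(t)$ for the probability of $t$ zeros under $D_0$. Then
$$N\big(\mathbf E_{P_S}\phi-\mathbf E_{\bar P}\phi\big)=\sum_tD_0(t)\Delta_t,$$
$$\Delta_t=\Pr[K=0]\,\big(y_1(0)-\bar y_1\big)+\mathbf E\big[f(K)\big(\bar y_0-y_0(K)\big)\big].$$

Let $t$ be typical. By (3) and Lemma 4.3, the first term is at most $8\epsilon(6\lambda+3)\rho M_1$. By Lemmas 4.3 and 4.4, the second term is
$$-a_0\mathbf E[f(K)(K-\lambda)]-\mathbf E[f(K)e_0(K)]\le O(\epsilon L\rho M_0).$$
Hence $\Delta_t\le O(\epsilon L^2\rho)(\bar y_0+\bar y_1)$. By (1), the atypical values of $t$ contribute at most $2\xi d\,\mathbf E_W\phi$ to the sum.

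We have $\sum_tD_0(t)(\bar y_0+\bar y_1)=6\mathbf E_U\phi$. Using (2), we conclude that
$$\mathbf E_{P_S}\phi\le\mathbf E_{\bar P}\phi+O(\epsilon L^2\rho)\,\mathbf E_U\phi\le\mathbf E_{\bar P}\phi+\eta\,\mathbf E_U\phi.$$

Thus the linear functional $\mathcal N=(\mathbf E_{P^*}-(1-\eta)\mathbf E_{P_S})/\eta$ is nonnegative on $V^+$, and $\mathcal N(1)=1$. The vector $(\mathcal N\phi_j)_j$ must lie in the convex hull of the vectors $(\phi_j(\omega))_j$, $\omega\in\Omega$. Otherwise a separating hyperplane would give $\phi\in V^+$ with $\mathcal N\phi<0$. The coefficients of the convex combination define $D_N$. □

It remains to see that a hypothesis chosen without knowledge of $S$ is poor.

**Lemma 4.6** *A fixed hypothesis $h$ has error at most $\epsilon$, with respect to $c_S$ and $D_S$, for at most a tenth of the sets $S$.*

**Proof:** Suppose that $h$ has error at most $\epsilon$ for some $S$. Since $D_0\ge ND_S$ pointwise, (2) gives
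$$\Pr_{D_0}[h=1]\le4\epsilon/N+\epsilon+(1-N)\le1/30.$$
Every such $S$ also satisfies
$$\Pr_{D_0}[h=1,\ Z_S=0]=N\Pr_{D_S}[h=1,\ c_S=1]\ge3\epsilon.$$
By (3), the average of the left side over all $S$ is at most $8\epsilon/30+\xi\le0.3\epsilon$. Apply Markov's inequality. □

**Theorem 4.1** *Let $1\le Q\le n^2$ and $\epsilon\le\epsilon_0$. No algorithm of width $Q$ that asks at most $R$ batches tolerates a noise rate*
$$\eta\ge\frac{\epsilon\,Q^{1/4}}{\sqrt n}\,\log_2^6\frac{nR}{\epsilon}$$
*on product distributions, even for monotone monomials.*

**Proof:** If $\rho>L^{-3}$, then $\eta\ge3\epsilon$, and we use the argument of [KL88]. Let $x_1$ be zero with probability $3\epsilon$, and let all other variables be one. The adversary can make the noisy distributions for $z_1$ and for the empty monomial equal. No hypothesis has error at most $\epsilon$ for both targets.

Otherwise, fix the coins of the algorithm and run it against the answers of Section 3. Its batches and its hypothesis do not depend on $S$. With probability at least $9/10$, the set $S$ is good for all these batches, and then Lemma 4.5 makes the whole run legal. By Lemma 4.6 the algorithm succeeds with probability at most $1/5$ over $S$. Averaging over the coins gives a set $S$ on which it succeeds with probability at most $1/5$. □

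**Corollary 4.1** *For constants $\epsilon\le\epsilon_0$ and $\eta,\gamma>0$, an algorithm of width $n^{2-\gamma}$ that tolerates the rate $\eta$ on product distributions must ask $2^{n^{\Omega(\gamma)}}$ batches.*

## 5 A Matching Algorithm

Let $3\le Q\le n^2$, $B=\lfloor\sqrt{Q/3}\rfloor$ and $\beta=\sqrt{B/n}$. We first estimate the vector $\mu$ of zero probabilities of a product distribution, in the distance
$$\operatorname{dist}(\mu,\hat\mu)=\sum_i\big(\sqrt{\mu_i}-\sqrt{\hat\mu_i}\big)^2.$$
In the next two lemmas the noise rate satisfies $\epsilon\beta/L^5\le\eta\le4\beta/L^5$.

We omit events of probability $\mathrm{poly}(n)e^{-\Omega(L)}$, and sufficiently small inverse polynomial errors in the answers. Their effect is dominated by the displayed terms, which are all at least a fixed power of $\epsilon/n$.

The first lemma projects to $B$ dimensions, where a covariance matrix fits in one batch. It then uses the dimension halving of Lai, Rao and Vempala [LRV16], which does not need the same noise in successive steps.

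**Lemma 5.1** *Suppose we know a set of indices $A$ and a number $u\ge L^4\eta/B$ such that $\|\mu_A\|_\infty\le u$ and $\|\mu_A\|_2\le u\sqrt B$. Then width $2B^2$ suffices to find $\hat\mu\in[0,1]^A$ with $\|\hat\mu-\mu_A\|_2^2=O(L^3\eta u)$.*

**Proof:** Let $G$ be a random $B\times|A|$ sign matrix with columns $g_i$. Put $v_i=\mu_i(1-\mu_i)$ and $\sigma^2=\sum_{i\in A}v_i$. With high probability,
$$\Big\|\sum_{i\in A}v_ig_ig_i^\top-\sigma^2I\Big\|=O(LuB),\qquad\|G_H\|^2=O(B+L|H|)\ \text{ for all }H\subseteq A,\tag{7}$$
where $G_H$ consists of the columns in $H$. The first bound is the matrix Bernstein inequality, with terms of norm at most $uB$ and variance at most $B\|v\|_2^2\le u^2B^2$. The second is the norm bound for sign matrices, with a union bound over $H$. See [Ver18] for both.

We estimate $G\mu_A$ with squared error $O(L^3\eta uB)$. Let $F\subseteq\mathbb R^B$ be the subspace in which it has not yet been estimated, initially all of $\mathbb R^B$. Let $k$ be its dimension and $\Pi$ the projection onto it.

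*Removing long columns.* Put $\theta=uB/\eta\ge L^4$ and $H=\{i:\|\Pi g_i\|^2>\theta k\}$. Then $|H|\theta k\le k\|G_H\|^2$, so (7) gives $|H|=O(B/\theta)$ and $\|G_H\|^2=O(B)$. Let
$$X=\sum_{i\in A\setminus H}Y_i\,\Pi g_i,$$
and let $\Sigma$ be its covariance without noise. We have
$$\|\mathbf EX-\Pi G\mu_A\|^2\le\|G_H\|^2|H|u^2=O(\eta uB),\qquad\|\Sigma-\sigma^2\Pi\|=O(LuB).$$
Since $\sigma^2\le u\sqrt{nB}\le\theta$, the total variance of $X$ is $O(\theta k)$. Its independent terms have norm at most $\sqrt{\theta k}$. By Bernstein's inequality, with high probability $X$ lies within $\varrho=O(L\sqrt{\theta k})$ of its mean.

*Finding a center.* Suppose we know a point within $\varrho'\ge\varrho$ of $\mathbf EX$. Clip $X$ to the ball of radius $2\varrho'$ about this point, and ask for its mean. The answer is within $3\eta\varrho'\le\varrho'/2$ of $\mathbf EX$. Starting from the origin, $O(L)$ batches give a point within $\varrho$.

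*Halving the dimension.* Clip $X$ to the ball of radius $2\varrho$ about that point, and ask for its first and second moments in one batch. The resulting mean and covariance have the form
$$\mathbf EX+\eta\Delta,\qquad\hat\Sigma=(1-\eta)\Sigma+\Gamma,$$
where $\Gamma\succeq\eta(1-\eta)\Delta\Delta^\top$ and $\operatorname{tr}\Gamma=O(\eta\varrho^2)=O(L^2uBk)$.

The $\lceil k/2\rceil$ smallest eigenvalues of $\Gamma$ on $F$ are therefore $O(L^2uB)$. Moreover, $\hat\Sigma-(1-\eta)\sigma^2\Pi$ is within $O(LuB)$ of $\Gamma$. Let $F'\subseteq F$ be spanned by eigenvectors for the $\lceil k/2\rceil$ smallest eigenvalues of $\hat\Sigma$. By Weyl's inequality, every unit vector $z\in F'$ has $z^\top\Gamma z=O(L^2uB)$, and hence
$$\langle z,\eta\Delta\rangle^2=O(L^2\eta uB).$$
We accept the reported mean on $F'$, and continue with its orthogonal complement in $F$. After $O(L)$ steps we have the required estimate of $G\mu_A$.

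Repeat this for $J=\lceil nL^2/B\rceil$ independent matrices. With high probability, the matrix obtained by stacking them has least singular value $\Omega(\sqrt{JB})$ [Ver18]. Least squares then recovers $\mu_A$ with squared error $O(L^3\eta u)$. Clipping to $[0,1]$ does not increase the error. □

The next lemma works down through the scales of $\mu$, as is done for private estimation in [KLSU19]. It checks that a coordinate is small by ignoring examples with many zeros, as in [MP96].

**Lemma 5.2** *Width $2B^2$ suffices to find $\hat\mu$ with $\operatorname{dist}(\mu,\hat\mu)=O(L^4\eta/\beta)$.*

**Proof:** Start with $A=\{1,\dots,n\}$ and $u=1/\beta$. While $u\ge L^4\eta/B$, we apply Lemma 5.1 and remove indices from $A$, so that its two norm conditions hold with $u/2$ in place of $u$.

First remove each $i$ with $\hat\mu_i>\beta u/16$, keeping $\hat\mu_i$ as its final estimate. These indices add at most $\sum(\hat\mu_i-\mu_i)^2/\hat\mu_i=O(L^3\eta/\beta)$ to the distance. On the remaining indices,
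$$\|\mu_A\|_2\le u\sqrt B/16+O\big(\sqrt{L^3\eta u}\big)\le u\sqrt B/2,$$
and only $O(L^3\eta/u)$ of them have $\mu_i>u/8$.

Next we check the remaining indices. Let $C$ be the set not yet approved, and split it into $\lceil|C|/B\rceil$ groups of size at most $B$. For a group $I$, put $T_I=2u|I|+L$, and ask in one batch for the functions $Y_i\,1[Z_I\le T_I]$, $i\in I$. The truncation almost never affects a true example. So the answers are $(1-\eta)\mu_i+\eta\nu_i$, where $\nu_i\ge0$ and $\sum_{i\in I}\nu_i\le T_I$.

Approve $i$ if its answer is at most $u/4$. This guarantees $\mu_i\le u/2$. An index that is not approved has $\mu_i>u/8$ or $\eta\nu_i>u/10$. The number of such indices is at most
$$O(L^3\eta/u)+\frac{10\eta}u\sum_IT_I\le\frac{|C|}2+O(L^3\eta/u).$$
After $L$ repetitions, $|C|=O(L^3\eta/u)$. Remove these indices with final estimate $0$, which adds at most $u|C|=O(L^3\eta)$ to the distance. Then halve $u$.

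There are $O(L)$ stages. At the end $\sum_{i\in A}\mu_i\le u\sqrt{nB}\le L^4\eta/\beta$, and we estimate these coordinates by $0$. □

To pass from estimates to a hypothesis we use a simple observation. Let $\pi=\Pr_D[c=1]$, and let $h_0$ be the common part of the monomials $h$ and $c$. Suppose that their other literals involve no variable of $h_0$, and that the probabilities of these literals being false sum to $\omega\le1/2$. Under a product distribution, $\Pr[h\ne c]\le\omega\Pr[h_0=1]$ and $\pi\ge(1-\omega)\Pr[h_0=1]$. Hence
$$\Pr_D[h\ne c]\le2\pi\omega.\tag{8}$$

**Theorem 5.1** *For $3\le Q\le n^2$, there is a polynomial time algorithm of width $Q$ that tolerates a rate $\Omega\big(\epsilon Q^{1/4}/(\sqrt n\log^5(n/\epsilon))\big)$ on product distributions. Its hypothesis is a monomial.*

**Proof:** Take $\eta=\epsilon\beta/L^5$; a smaller rate is a special case. Ask for the frequency $\hat\pi$ of the label $1$. If $\hat\pi\le\epsilon/2$, output the constant $0$. Otherwise $\pi\ge\epsilon/4$, and $\hat\pi$ is within a factor of two of $\pi$.

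Complement each variable for which the reported frequency of "$x_i=0$ and label $1$" exceeds $2\eta$. This makes the target monotone.

Let $q_i=\Pr_D[x_i=0]$. The true positive examples follow a product distribution, with $\mu_i=0$ for relevant variables and $\mu_i=q_i$ for the others. To condition a batch on the label $1$, multiply its functions by the label, and add the label as one more function for normalization. The conditioned noise rate is at most $2\eta/\hat\pi$. So Lemma 5.2, at width $2B^2+1\le Q$, gives
$$\operatorname{dist}(q,\hat q)+\operatorname{dist}(\mu,\hat\mu)=O\big(\epsilon/(L\pi)\big).$$

Let $h$ contain $z_i$ exactly when $\hat\mu_i<\hat q_i/4$. This decision is correct if both $|\sqrt{\hat q_i}-\sqrt{q_i}|$ and $|\sqrt{\hat\mu_i}-\sqrt{\mu_i}|$ are less than $\sqrt{q_i}/4$. Thus the wrong decisions have $\omega=\sum q_i=O(\epsilon/(L\pi))\le1/2$. By (8), the error is at most $\epsilon$. □

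Widths one and two are covered by Theorem 6.3 below. Together with Theorem 4.1 we obtain the following.

**Corollary 5.1** *For $1\le Q\le n^2$ and $\epsilon\le\epsilon_0$, the optimal noise rate on product distributions, for algorithms of width $Q$ with polynomially many batches, is $\tilde\Theta(\epsilon Q^{1/4}/\sqrt n)$.*

## 6 Extensions

We now turn to statistical queries. An algorithm has *$r$ rounds* if it asks its queries in $r$ groups, each depending only on the answers to earlier groups. Define
$$\tau_r=\min\big\{(\epsilon/n)^{a_r},\ \epsilon/\sqrt n\big\},\qquad 1/a_r=2-2^{1-r}.$$

For the lower bound we hide the relevant variables under $r$ layers of irrelevant ones. Each round uncovers only one layer.

**Theorem 6.1** *Let $\epsilon\le\epsilon_0$. No algorithm that asks at most $R$ statistical queries in $r$ rounds learns monotone monomials under product distributions with tolerance $\tau$, if $\tau_r\log_2^8(nR/\epsilon)\le\tau\le1$.*

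**Proof:** If $\tau\ge L^6\epsilon/\sqrt n$, apply Theorem 4.1 with $Q=1$. This covers the case $\tau_r=\epsilon/\sqrt n$, which holds whenever $2^r>L$. It also covers $n\le L^4$, since $\tau_r\ge\epsilon/n$. So assume that $\tau_r=(\epsilon/n)^{a_r}$, that $2^r\le L$, and that $n>L^4$.

For $0\le j\le r$ put
$$q_j=\min\big\{L^{-3},\ 2^{r+5}\tau_r^{\,2-2^{1-j}}\big\}.$$
These numbers are nonincreasing, $q_r=2^{r+5}\epsilon/n$, and $q_{j+1}/\sqrt{q_j}\le L^3\tau_r$.

Let $A_0=\{1,\dots,n\}$, and let $A_{j+1}$ contain each member of $A_j$ independently with probability $1/2$. The target is $c_S$ with $S=A_{r+1}$. Under $D$, variables in $A_j\setminus A_{j+1}$ are zero with probability $q_j$, and variables in $S$ with probability $q_r$. Let $D^+$ be the product distribution of the positive examples. The true value of a query is
$$\mathbf E_D\,\phi(x,0)+(1-q_r)^{|S|}\,\mathbf E_{D^+}[\phi(x,1)-\phi(x,0)].$$

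In round $j+1$, the adversary replaces each of the two expectations by its conditional mean given $A_1,\dots,A_{j+1}$. It keeps the factor $(1-q_r)^{|S|}$. Fix the learner's coins, and consider separately the $n+1$ runs obtained by substituting each possible value in that factor. In each run, the queries of round $j+1$ depend only on $A_1,\dots,A_j$.

Fix these sets and one of the expectations. For $i\in A_j$, let $\alpha_i$ be the probability that $x_i=0$ under the corresponding distribution. The $\alpha_i$ are independent and identically distributed, with mean $\bar\alpha\in[q_j/2,q_j]$. Let $\alpha'_i=\mathbf E[\alpha_i\mid A_{j+1}]$. The expectation is a multilinear function
$$F(\alpha)=\sum_{J\subseteq A_j}f_J\prod_{i\in J}(\alpha_i-\bar\alpha),\qquad\text{with}\quad\sum_Jf_J^2\,(q_j/4)^{|J|}\le1.$$
The inequality follows from Parseval's identity for the $\bar\alpha$-biased distribution. The adversary uses $F(\alpha')$.

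Let $v$ and $v'$ be the variances of $\alpha_i$ and $\alpha_i'$. Then $v\le q_j^2$ and $v-v'\le q_{j+1}^2$. The terms of $F(\alpha)-F(\alpha')$ for distinct $J$ are orthogonal. A term with $|J|=k$ has squared norm
$$f_J^2(v^k-v'^k)\le f_J^2\,k\,q_{j+1}^2q_j^{2k-2}.$$
So the terms of degree $k$ have total squared norm at most $4k(4q_j)^{k-1}q_{j+1}^2/q_j$.

Apply Lemma 2.2 to each degree, with $p=10L$ and $\gamma=2^{-r-1}$. Since $p/\gamma\le20L^2$ and $q_j\le L^{-3}$, the bounds decrease geometrically, and
$$\|F(\alpha)-F(\alpha')\|_p=O\big(Lq_{j+1}/\sqrt{q_j}\big)\le\tau/4.$$
By Markov's inequality, all answers are legal except with probability $2R(n+1)2^{-p}\le1/10$.

The hypothesis of each run depends only on $A_1,\dots,A_r$. With probability at least $9/10$, the size $m=|A_r|$ is within a factor of two of $n2^{-r}$. For $i\in A_r$, consider the examples whose only zero in $A_r$ is at $i$. They have probability at least $q_r/2$, their distribution does not depend on $S$, and their label is $0$ exactly when $i\in S$.

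Given $A_1,\dots,A_r$, the conditional errors of a fixed hypothesis on these $m$ sets are independent, with mean $1/2$. By Hoeffding's inequality they sum to at least $m/4$ in all $n+1$ runs, except with probability $(n+1)e^{-m/8}\le1/10$. The error is then at least $mq_r/8\ge2\epsilon$. So the learner succeeds with probability at most $3/10$. □

Both remaining algorithms use the following result.

**Lemma 6.1 (Feldman, Guzmán and Vempala [FGV17])** *If $\Phi:\Omega\to\mathbb R^m$ satisfies $\|\Phi\|_2\le1$, then $O(m)$ nonadaptive statistical queries of tolerance $\tau$ suffice to estimate $\mathbf E_P\Phi$ within $O(\tau)$ in Euclidean norm, in randomized polynomial time.*

From here on $i$ ranges over the $2n$ literals, and $Y_i$ indicates that literal $i$ is false.

**Theorem 6.2** *For every $r$, monomials can be learned under product distributions, in polynomial time, with $r$ rounds of statistical queries of tolerance $\Omega(\tau_r/\log^4(n/\epsilon))$.*

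**Proof:** Let $\tau=\tau_r/L^4$. Put $q_i=\Pr[Y_i=1]$ and $\gamma_i=\Pr[Y_i=1,\ c=1]$. Then $\gamma_i=0$ for literals of the target, and $\gamma_i\ge\pi q_i$ for all others.

A round starts with $\hat q$ and a number $H\ge1$ such that $\operatorname{dist}(q,\hat q)\le H$. Initially $\hat q=0$ and $H=2n$. For $w$ a power of two, let
$$A_w=\{i:\ w/2<\hat q_i+H/n\le w\}.$$
There are $O(L)$ nonempty sets. Each satisfies $\sum_{i\in A_w}q_i\le4nw+2H\le6nw$, so almost every example falsifies only $O(Lnw)$ of its literals. Apply Lemma 6.1 to each $A_w$, ignoring the other examples. We get new estimates in $[0,1]$ whose errors $e_i=|\hat q_i-q_i|+|\hat\gamma_i-\gamma_i|$ satisfy
$$\sum_{i\in A_w}e_i^2=O(L\tau^2nw).$$

Call $i\in A_w$ *misplaced* if $q_i<w/16$. There are $O(H/w)$ such indices. This is trivial if $w\le4H/n$, and otherwise each of them contributed at least $w/16$ to the old distance. By Cauchy–Schwarz,
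$$\sum_{i\text{ not misplaced}}\frac{e_i^2}{q_i}=O(L^2\tau^2n),\qquad\sum_{i\text{ misplaced}}e_i=O\big(L^2\tau\sqrt{nH}\big).\tag{9}$$
The new distance is at most the sum of these two quantities, and hence at most $L^3\tau\sqrt{nH}$. By induction, after $j$ rounds we may take
$$H=\max\big\{1,\ 2n(L^3\tau)^{2-2^{1-j}}\big\}.$$

In the first round we also ask for $\pi$ and for each $\gamma_i$ directly. As in Theorem 5.1, we may assume that $\pi\ge\epsilon/4$ and that $\hat\pi$ is within a factor of two of $\pi$. Discard every literal whose direct answer exceeds $\tau$. This removes the negations of the target's literals, and no literal of the target.

After round $r$, keep a remaining literal if $\hat\gamma_i<\hat\pi\hat q_i/4$. A wrong decision implies $e_i\ge\pi q_i/16$. By (9), the sum $\omega$ of $q_i$ over the wrong decisions satisfies
$$\pi\omega=O\big(L^2\tau^2n/\pi+L^2\tau\sqrt{nH}\big)=O(\epsilon/L),$$
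where $H$ is the bound after $r-1$ rounds. Now apply (8). □

With more rounds, independence is not needed. The proof repeats the truncation of [MP96] at every scale.

**Theorem 6.3** *Monomials can be learned under every distribution, in polynomial time, with statistical queries of tolerance $\Omega(\epsilon/(\sqrt n\log(2n)))$. The hypothesis need not be a monomial.*

**Proof:** Let $J=\lceil\log_2(2n)\rceil$ and $T_j=2^{J-j}$. We construct sets of literals $A_0\supseteq\dots\supseteq A_J$, where $A_0$ contains all literals. Let $\mathcal E_j$ be the event that at most $T_j$ literals of $A_j$ are false. Note that $\mathcal E_0$ always holds.

Given $A_j$, use Lemma 6.1 to estimate the numbers $\gamma_i=\Pr[Y_i=1,\ c=1,\ \mathcal E_j]$, for $i\in A_j$, with Euclidean error $O(\tau\sqrt{T_j})$. Let
$$A_{j+1}=\{i\in A_j:\ \hat\gamma_i\le\tau T_j/\sqrt n\}.$$
Then $\sum_{i\in A_{j+1}}\gamma_i=O(\tau\sqrt n\,T_j)$. By Markov's inequality,
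$$\Pr[c=1,\ \mathcal E_j,\ \neg\mathcal E_{j+1}]=O(\tau\sqrt n).$$
So the positive examples outside $\mathcal E=\bigcap_j\mathcal E_j$ have probability $O(\tau\sqrt nJ)$.

Let $C_j=A_j\setminus A_{j+1}$ for $j<J$, and let $C_J=A_J$. Each $C_j$ contains $O(n/T_j)$ literals of the target. For $j<J$ this follows from the Euclidean error bound, because these literals have $\gamma_i=0$. For $j=J$ it is trivial.

For $i\in C_j$, set $\Phi_i(x)=Y_i(x)/\sqrt{T_j}$. Set $v^*_i=\sqrt{T_j}$ if literal $i$ is in the target, and $v_i^*=0$ otherwise. Then $\|v^*\|^2=O(nJ)$, and $\|\Phi\|^2\le J+1$ on $\mathcal E$. The product $\langle v^*,\Phi(x)\rangle$ counts the false literals of the target. Therefore the convex function
$$\mathcal L(v)=\mathbf E\Big[1_{\mathcal E}\big(c\,|\langle v,\Phi\rangle|+(1-c)(1-\langle v,\Phi\rangle)_+\big)\Big]$$
vanishes at $v^*$.

Lemma 6.1 provides subgradients of $\mathcal L$ with error $O(\tau\sqrt J)$. Run projected subgradient descent for $\lceil\tau^{-2}\rceil$ steps, in a ball of radius $O(\sqrt{nJ})$ that contains $v^*$. Errors in the subgradients add at most their norm times the diameter to the usual bound. So the average iterate $v$ has $\mathcal L(v)=O(\tau\sqrt nJ)$.

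Predict $1$ exactly when $\mathcal E$ holds and $\langle v,\Phi(x)\rangle<1/2$. Every mistake inside $\mathcal E$ incurs loss at least $1/2$. The total error is thus $O(\tau\sqrt nJ)$, which is at most $\epsilon$ for the stated tolerance. □

By Theorem 4.1 with $Q=1$, this tolerance is optimal for polynomially many queries, up to logarithmic factors.

## References

[ABS10] P. Awasthi, A. Blum and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

[BLMT22] G. Blanc, J. Lange, A. Malik and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In *COLT*, 2022.

[D93] S. Decatur. Statistical queries and faulty PAC oracles. In *COLT*, 1993.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

[DKPP22] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. In *ICML*, 2022.

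[FGV17] V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

[K93] M. Kearns. Efficient noise-tolerant learning from statistical queries. In *STOC*, 1993.

[KL88] M. Kearns and M. Li. Learning in the presence of malicious errors. In *STOC*, 1988.

[KLSU19] G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. In *COLT*, 2019.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[LRV16] K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

[MP96] Y. Mansour and M. Parnas. On learning conjunctions with malicious noise. In *ISTCS*, 1996.

[O14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1):145–159, 2003.

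[Val85] L. Valiant. Learning disjunctions of conjunctions. In *IJCAI*, 1985.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
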